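\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\REW}{\mathit{REW}}
\newcommand{\Track}{\textnormal{\textsc{Track}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Bandits for Budget Optimization\\ across Interacting Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser spends a budget $B$ over $T$ rounds on $m$ platforms. One unknown truthful mechanism sells all the inventory, so a bid on one platform may change what is won and paid on every other. The advertiser does not know its values and does not see what it wins. After each round it learns only the value obtained on each platform and the total bill. We give an algorithm for continuous bids with regret $\tilde O\big(m^{5/2}(\sqrt{\OPT}+\OPT/\sqrt B)\big)$, where $\OPT$ is the linear programming bound on the best policy that knows the market. It takes $O(m^2)$ time per round and needs no smoothness, reserve price or separability. The algorithm of Avadhanula et al.~\cite{ACLSS} requires separate auctions and has a regret bound of order $B^{2/3}$. We prove a lower bound of $\Omega(m\sqrt{\OPT})$. We also show that attributing value to platforms is what makes the problem tractable. If only the total value is reported, the minimax regret for $B=T$ has order $T^{m/(m+1)}$, and it is linear until $T$ is exponential in $m$.
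\end{abstract}

\section{Introduction}

A campaign with one budget often runs on several platforms of the same operator, such as a feed, a video service and a messaging application. The same people use all of them, and the operator may sell them together. It can limit how often a person sees an ad, choose among placements, or offer packages. Raising the bid on one platform can then remove impressions from a second and add impressions to a third.

Avadhanula, Colini-Baldeschi, Leonardi, Sankararaman and Schrijvers~\cite{ACLSS} posed multi-platform budget optimization with unknown valuations as a bandit problem. They describe an engine that fixes one bid per platform for a batch of requests and gets back only totals of value and spend. They stress that it cannot rely on knowing which auctions it won. In their analysis the platforms run separate second-price auctions, and the cost of each platform is estimated on its own. A grid of $n$ bids per platform then gives $mn$ quantities to learn instead of $n^m$, and tuning $n$ gives regret $\tilde O(m^{1/3}B^{2/3})$ for a constant reserve price. When platforms interact, this decomposition is lost.

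We show that the decomposition is unnecessary. In \emph{every} truthful market, the value on each platform and a single bill suffice for square-root regret with polynomial dependence on $m$.

\paragraph{Modeling Choices.}
An example shows the difficulty. The operator has $m$ single-platform plans of equal price and equal value to the advertiser. It also has a package that costs the same, mixes these plans evenly, and is worth a factor $1+\epsilon$ more. It delivers the plan on which the bids place the highest value. The package is chosen only if the bid vector is nearly proportional to the unknown vector of values. Such bids form a fraction $O(\epsilon)^{m-1}$ of all directions, and elsewhere the total value is flat. Treating bid vectors as arms therefore takes exponential time. Convex bandit methods cannot be applied to the bids, because the reward is neither concave nor continuous in them. Nor can we divide value by impressions to estimate the values, because impressions are hidden.

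We take the decision variable to be a \emph{target}: the value to be obtained from each platform. A multiplicative rule raises the bids on platforms that lag behind their targets and lowers all bids when spend runs ahead. In the example, equal targets steer the bids to the package. The rule needs no estimate of the values. They enter its analysis only as the prior of a multiplicative weights algorithm, and so cost only a logarithm. The return of a target is concave, and it remains to search for the best one. Each new target must be tracked from scratch, which biases its evaluation and loses value, so the search must also control these two effects.

\subsection{Overview of Contributions}

\begin{itemize}
\item \textbf{A model with interacting platforms.} Section~\ref{sec:model} allows any mechanism that is truthful in expectation, with arbitrary substitutes and complements. Deliveries are hidden and the bill is not itemized.

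\item \textbf{Algorithm and regret analysis.} Sections~\ref{sec:fixed} and~\ref{sec:learn} give regret $\tilde O\big(m^{5/2}(\sqrt{\OPT}+\OPT/\sqrt B)\big)$ from knowledge of $m$, $B$ and $T$ alone (Theorem~\ref{thm:main}). We know of no earlier sublinear bound for this problem that is polynomial in $m$. In the model of~\cite{ACLSS} with reserve price $p_0$, our bound is $\tilde O(m^3\sqrt B/p_0)$.\footnote{Theorem 5.2 of~\cite{ACLSS} states a lower bound of $\Omega(m^{1/3}B^{2/3})$ and sketches a proof for $B=T$. Theorem~\ref{thm:main} shows that this cannot hold in the auction model defined there. The sketch uses mean rewards that rise and then fall with the bid, whereas the value won in a second-price auction is nondecreasing in the bid.}

\item \textbf{Correlated rounds.} Correlation across time was left open in~\cite{ACLSS}. If a hidden Markov chain drives the competition, our bound grows by the square root of its mixing time (Corollary~\ref{cor:markov}).

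\item \textbf{Lower bounds.} Section~\ref{sec:lower} proves that regret $\Omega(m\sqrt{\OPT})$ is unavoidable. The square-root rate is thus optimal, while the exponent of $m$ is determined only between $1$ and $5/2$. If values are reported only in total, the regret is $\Omega(T^{m/(m+1)})$, and this exponent is exact for $B=T$. Even with constant reserve prices it is $\Omega(T^{2m/(3m+1)})$.
\end{itemize}

\subsection{Additional Related Work}

\paragraph{Bidding with unknown valuations.}
For a single auction, square-root regret is known without a budget~\cite{WPR,FPS} and with a budget linear in $T$~\cite{FJ}. Recent work treats incremental values~\cite{Wen} and dynamic values with aggregated feedback~\cite{HS}.

\paragraph{Budgets across platforms.}
Bandits with knapsacks~\cite{BKS} and their semi-bandit version~\cite{SS} underlie~\cite{ACLSS}. Susan et al.~\cite{SGS} treat separate auctions that need not be truthful, with known values. Deng et al.~\cite{Deng} divide a budget among separate channels. The papers~\cite{APTZ,Trial} count the trials needed to find good bids. Liang et al.~\cite{LLZ} apply convex bandit methods directly to the advertiser's controls and obtain regret of order $T^{3/4}$.

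\paragraph{Optimization from revealed preferences.}
The two-level design, with an inner loop that induces a target and an outer search over targets, is due to Roth, Ullman and Wu~\cite{RUW}; see also~\cite{RSUW}. They bound the number of queries, and they assume a strongly concave responder whose choices are observed. Miao and Wang~\cite{MW} use concavity in demand space to obtain square-root regret for pricing under smoothness assumptions.

\paragraph{Convex bandits.}
Our inner loop is a multiplicative weights method of the kind used for mixed packing and covering~\cite{Young}. Our outer loop adapts the Gaussian second-order method of Lattimore and Gy\"orgy~\cite{LG}, which builds on~\cite{BLE}. Lemma~\ref{lem:geometry} is a version of their quadratic lower bound. Their theorem assumes unbiased evaluations that cost one round each, so we give a separate analysis. We reduce bias by randomized multilevel estimation~\cite{RG,Asi}, with thresholds and level probabilities chosen to control regret.

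\section{Joint Platform Optimization with Unknown Valuations}
\label{sec:model}

A \emph{market} is a pair of measurable maps $x:\R_+^m\to[0,1]^m$ and $p:\R_+^m\to[0,1]$ with $x(0)=0$ and $p(0)=0$. For a bid vector $b$, the expected delivery on platform $i$ is $x_i(b)$ and the expected bill is $p(b)$. The market is \emph{truthful}:
\begin{equation}\label{eq:truth}
b\cdot x(b)-p(b)\ \ge\ b\cdot x(b')-p(b')\qquad\text{for all }b,b'\in\R_+^m .
\end{equation}
A unit of delivery on platform $i$ has mean value $v_i\in[0,1]$. The advertiser knows none of $x$, $p$ and $v$.

In round $t\in[T]$ the advertiser submits $b_t$. It observes values $r_t\in[0,1]^m$ and a bill $c_t\in[0,1]$. Given the past, their joint law depends only on $b_t$, and their means are
\[
\E[r_t(i)\mid b_t]=v_i\,x_i(b_t),\qquad \E[c_t\mid b_t]=p(b_t).
\]
A policy must always satisfy $\sum_t c_t\le B$, where $1\le B\le T$. Its reward is $\REW=\sum_{t,i}r_t(i)$.

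Condition~\eqref{eq:truth} covers VCG auctions under any feasibility constraints, menus of packages, and mixtures of these over random competition. Bids have no upper limit. The model of~\cite{ACLSS} is the case of $m$ separate second-price auctions, in which a bid above the highest possible price is equivalent to that price. There a bill can reach $m$, so we change the unit of money and replace $B$ by $B/m$.

Let $\K$ be the closed convex hull of all pairs $(x(b),p(b))$. It contains the origin. By~\eqref{eq:truth}, the pair $(x(b),p(b))$ maximizes $b\cdot x-p$ over $(x,p)\in\K$. Our benchmark is
\[
\OPT=T\cdot\max\{v\cdot x:\ (x,p)\in\K,\ p\le B/T\},
\]
and the regret of a policy is $\OPT-\E[\REW]$.

\begin{claim}\label{cl:lp}
Every policy, even one that knows the market, has $\E[\REW]\le\OPT$.
\end{claim}
\begin{proof}
The point $\frac1T\sum_t\E[(x(b_t),p(b_t))]$ lies in $\K$, and its last coordinate is at most $B/T$.
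\end{proof}

\paragraph{Conventions.}
Let $L=C_0\ln(2mT)$ for a large absolute constant $C_0$. The letter $C$ denotes absolute constants that do not depend on $C_0$. We call a quantity \emph{polynomial} if it is at most $C(mTL)^C$. We take $C_0$ large enough that each polynomial quantity below is at most $e^{L/100}$, and that each term $C/\sqrt L$ is as small as required. Unmarked norms are Euclidean.

We use two standard inequalities. Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\bar X_t$, and let $\gamma\in(0,1]$. Each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_t X_t\le(1+\gamma)\sum_t\bar X_t+\frac L\gamma,\qquad
\sum_t X_t\ge(1-\gamma)\sum_t\bar X_t-\frac L\gamma
\end{equation}
fails with probability at most $e^{-L}$. Next, suppose a martingale has increments bounded by $\kappa$ and total conditional variance at most $\Sigma$. By Freedman's inequality~\cite{Freedman}, it stays within $C(\sqrt{L\Sigma}+L\kappa)$ of its start, except with probability $2e^{-L}$.

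\section{Fixed Value Targets}
\label{sec:fixed}

Fix an \emph{aim} $V\in[1,mT]$. We first try to collect $\min\{V,\OPT\}$, and choose $V$ in Section~\ref{sec:unknown}. Put
\[
\nu=V/T,\qquad\rho=B/T,\qquad\omega=1/\nu+1/\rho\in[1,2T],\qquad g^*=\min\{1,\OPT/V\}.
\]
A target $z\in\R^m$ asks for value $\nu z_i$ per round from platform $i$, at a bill of $\rho$. The largest common slack with which these demands can be met is
\begin{equation}\label{eq:slack}
s(z)=\max_{(x,p)\in\K}\ \min\Big\{1-\frac p\rho,\ \min_{i\in[m]}\Big(\frac{v_ix_i}{\nu}-z_i\Big)\Big\}.
\end{equation}
Note that $-\|z\|_\infty\le s(z)\le1$. Define
\[
G(z,s)=\min\Big\{1,\ \sum_i z_i+ms+\min\{s,0\}\Big\},\qquad F(z)=g^*-G(z,s(z)).
\]

\begin{claim}\label{cl:convex}
The function $F$ is convex, nonnegative and $3m$-Lipschitz for $\|\cdot\|_\infty$. It vanishes at some $z^*$ with $\|z^*\|_1\le1$.
\end{claim}
\begin{proof}
The minimum in~\eqref{eq:slack} is jointly concave in $(x,p,z)$, and $\K$ is convex. So $s$ is concave, and it is $1$-Lipschitz for $\|\cdot\|_\infty$. The function $G$ is concave and nondecreasing in $s$. This gives convexity and the Lipschitz bound.

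If $\OPT\ge V$, then $F\ge0$ because $G\le 1$. Otherwise let $(x,p)$ attain $s(z)$. Scaling it toward the origin gives $v\cdot x/\nu\le g^*\max\{1,p/\rho\}$. Hence
\[
G(z,s(z))\le v\cdot x/\nu-(p/\rho-1)_+\le g^*.
\]
Finally, some $(x,p)\in\K$ has $p\le\rho$ and $v\cdot x=g^*\nu$. For $z_i^*=v_ix_i/\nu$ we get $s(z^*)\ge0$, and so $F(z^*)\le0$.
\end{proof}

Algorithm~\ref{alg:track} pursues a target. It keeps the cumulative slack of each demand, with index $0$ for the budget.

\begin{algorithm}[ht]
\caption{$\Track(z,\delta)$}\label{alg:track}
\begin{algorithmic}
\STATE Set $\gamma=\delta/(60m)$, $\eta=\gamma/\omega$, $N=\lceil\omega L/\gamma^2\rceil$, and $S_0(i)=0$ for $0\le i\le m$.
\FOR{$n=1,\dots,N$}
\STATE Bid $\exp\big(\eta(S_{n-1}(0)-S_{n-1}(i))\big)$ on each platform $i$. Observe $r$ and $c$.
\STATE $S_n(0)=S_{n-1}(0)+1-c/\rho$.
\STATE $S_n(i)=S_{n-1}(i)+r(i)/\nu-z_i$ for $i\in[m]$.
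\ENDFOR
\STATE Return $G(z,\hat s)$, where $\hat s=\min_{0\le i\le m}S_N(i)/N$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

Throughout this subsection, $\|z\|_\infty\le10$ and $e^{-L/100}\le\delta\le60m$. We write $s=s(z)$.

\begin{lemma}\label{lem:hedge}
With probability at least $1-e^{-L/2}$, we have $S_n(i)\ge ns-12\gamma N$ for all $n\le N$ and $0\le i\le m$.
\end{lemma}
\begin{proof}
Let $(x^\circ,p^\circ)$ attain~\eqref{eq:slack}. Put $s'=s-11\gamma$ and $U_n(i)=\exp(\eta(ns'-S_n(i)))$. The bid on platform $i$ in round $n+1$ is $U_n(i)/U_n(0)$.

Let $I=\{i\in[m]:v_i>\gamma\nu\}$. For a platform $i\notin I$ we have $s\le\gamma-z_i$. Each increment of $S_n(i)$ is then at least $-z_i\ge s'$, so $U_n(i)\le1$ always.

Let $a=1-e^{-\eta/\nu}$ and $a_0=e^{\eta/\rho}-1$. Since $\eta/\nu$ and $\eta/\rho$ are at most $\gamma\le1$, we have $a\ge(1-\gamma)\eta/\nu$ and $a_0\le(1+\gamma)\eta/\rho$. Also $s+z_i\le11$ and $1-s\le11$. Therefore
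\begin{equation}\label{eq:comp}
av_ix_i^\circ\ge\eta(s'+z_i),\qquad a_0p^\circ\le\eta(1-s').
\end{equation}
The unknown values enter through the weights of the potential:
\[
W_n=\pi_0U_n(0)+\sum_{i\in I}\pi_iU_n(i),\qquad
\pi_0=\frac{e^{\eta(1-s')}}{a_0},\qquad
\pi_i=\frac{e^{-\eta(s'+z_i)}}{av_i}.
\]
Let $(x,p)$ be the expected outcome of round $n+1$. By convexity, $e^{-\eta r/\nu}\le1-ar$ and $e^{\eta c/\rho}\le1+a_0c$ for $r,c\in[0,1]$. Conditionally on the past,
\[
\E[W_{n+1}]\le U_n(0)\Big(\frac1{a_0}+p\Big)+\sum_{i\in I}U_n(i)\Big(\frac1{av_i}-x_i\Big).
\]
By truthfulness, $(x,p)$ minimizes $U_n(0)p-\sum_{i\in[m]}U_n(i)x_i$ over $\K$. The platforms outside $I$ contribute between $-m$ and $0$ to this expression. We may thus replace $(x,p)$ by $(x^\circ,p^\circ)$ in the display, at an additive cost of $m$. Then~\eqref{eq:comp} and $1+y\le e^y$ give $\E[W_{n+1}]\le W_n+m$.

So $W_n+m(N-n)$ is a nonnegative supermartingale. With probability at least $1-e^{-L/2}$ it never exceeds $e^{L/2}(W_0+mN)$. Since $\eta/(2\nu)\le a\le1$ and $\eta\le a_0\le2$, all the weights lie in $[1/C,\,CT/\gamma^2]$. Hence $(W_0+mN)/\min_i\pi_i\le e^{L/2}$. On this event $U_n(i)\le e^L$ for all $i$ and $n$, which means $S_n(i)\ge ns'-L/\eta$. The lemma follows from $L/\eta\le\gamma N$.
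\end{proof}

For $n$ consecutive rounds with total value $R$ and total bill $P$, define the \emph{loss}
\begin{equation}\label{eq:loss}
ng^*-R/\nu+(P/\rho-n)_+ .
\end{equation}
The loss of a concatenation of blocks is at most the sum of their losses. The \emph{charge} of a call to $\Track$ is the nonnegative number $N(F(z)+\delta)$.

\begin{theorem}\label{thm:track}
With probability at least $1-2e^{-L/2}$, the output of $\Track(z,\delta)$ is within $\delta/2$ of $g^*-F(z)$, and every prefix of the call has loss at most the charge.
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem:hedge}. The first $n$ rounds satisfy
\[
R/\nu\ge n\Big(\sum_iz_i+ms\Big)-12m\gamma N,\qquad (P/\rho-n)_+\le-n\min\{s,0\}+12\gamma N.
\]
Their loss is at most $nF(z)+24m\gamma N$, which is at most the charge. Also $\hat s\ge s-12\gamma$.

Let $(\bar x,\bar p)\in\K$ be the average of the $N$ expected outcomes. By~\eqref{eq:slack}, either $v_i\bar x_i/\nu\le s+z_i$ for some $i$, or $\bar p/\rho\ge1-s$. Apply the first bound in~\eqref{eq:chernoff} to each platform's values and the second to the bills. In either case,
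\[
\hat s\le s+11\gamma+\frac{\omega L}{\gamma N}\le s+12\gamma .
\]
These applications fail with probability at most $(m+1)e^{-L}$. The output therefore has error at most $12(m+1)\gamma\le\delta/2$.
\end{proof}

\section{Learned Value Targets}
\label{sec:learn}

We search for $z^*$ with a Gaussian distribution $\mathcal N(\mu,AA^\top)$. The parameters are
\[
D=mL^3,\quad \beta=\frac1{DL},\quad h=\frac1{mL^4},\quad M=m^3L^9,\quad
\epsilon=m^{5/2}L^5\sqrt{\frac1V+\frac1B}.
\]
They satisfy $hLM=D^2$ and $\epsilon^2=Mm^2L\omega/T$. We assume $\epsilon\le1$, since otherwise the guarantee below holds for a policy that never bids. Note that $1/\epsilon\le\sqrt T$.

Let $J_0=\lceil\log_2D\rceil$ and $J_1=\lceil\log_2(60m/\epsilon)\rceil$, so that $J_0+J_1\le L$. For $-J_0\le j<J_1$, a \emph{comparison at level $j$} of two targets $z,z'$ makes two calls and computes
\[
\hat\Delta=\frac{\Track(z',2^j\epsilon)-\Track(z,2^j\epsilon)}{\epsilon},\qquad
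Y_j=\hat\Delta\cdot\I\big[|\hat\Delta|>2^{j+1}\big].
\]
At level $J_1$ it returns $Y_{J_1}=0$ without bidding. For $-J_0\le j<J_1$ let
\[
w_j=2^j\min\{2^j,1\},\qquad \alpha=1\Big/\sum_jw_j .
\]
The usual multilevel weights $4^j$ would spend too much time on short calls, which lose the most per round. The threshold makes those calls contribute nothing once the targets are good. This lets us reduce their weight to $2^j$.

\begin{algorithm}[ht]
\caption{Multi-platform bidding with aim $V$}\label{alg:main}
\begin{algorithmic}
\STATE Set $\mu=0$ and $A=(4/D)\,\mathrm{Id}$.
\STATE Stop, even inside a call, when $T$ rounds have passed or the remaining budget is below $1$.
\FOR{iterations $k=1,2,\dots$}
\STATE Draw independent $\xi,\xi'\sim\mathcal N(0,\mathrm{Id})$. Set $z=\mu+A\xi$ and $z'=\mu+A\xi'$.
\STATE Draw a level $j\in\{-J_0,\dots,J_1-1\}$ with probability $\alpha w_j$.
\STATE Compare $z,z'$ at levels $j$ and $j+1$. Set $\sigma=h(Y_j-Y_{j+1})/w_j$.
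\IF{$\beta|\sigma|\|\xi\|^2\le1/2$}
\STATE Set $A\leftarrow A(\mathrm{Id}+\beta\sigma\xi\xi^\top)^{-1}$, and then $\mu\leftarrow\mu-\sigma A\xi$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update of $A$ has rank one, so Algorithm~\ref{alg:main} uses $O(m^2)$ arithmetic operations per round.

\subsection{Analysis of the algorithm}

An \emph{ideal call} is a call to $\Track(z,\delta)$ whose output is projected onto the interval of radius $\delta/2$ around $g^*-F(z)$.

\begin{lemma}\label{lem:estimator}
Fix $z,z'\in[-10,10]^m$ and let $\Delta=(F(z)-F(z'))/\epsilon$. With ideal calls,
\[
|\sigma|\le18hD,\qquad |\E\sigma-\alpha h\Delta|\le\frac{3\alpha h}{D},\qquad \E\sigma^2\le81\alpha h^2(L+2|\Delta|).
\]
The expected total charge of the iteration is at most $CL\,\frac{\alpha T}{M}\,\big(\epsilon+F(z)+F(z')\big)$.
\end{lemma}
\begin{proof}
At a level $j<J_1$ we have $|\hat\Delta-\Delta|\le2^j$. Thus $|Y_j-\Delta|\le3\cdot2^j$, and $Y_j=0$ whenever $|\Delta|\le2^j$. Both facts hold at level $J_1$ too, since $|\Delta|\le60m/\epsilon$. Hence
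\[
|Y_j-Y_{j+1}|\le9\cdot2^j\,\I[|\Delta|>2^j].
\]
This gives $|\sigma|\le9h2^{J_0}\le18hD$. It also gives $\E\sigma^2\le81\alpha h^2\sum_j\max\{1,2^j\}\,\I[2^j<|\Delta|]$, and the sum is at most $J_0+2|\Delta|$.

Every call starts afresh, so the law of $Y_j$ depends only on $z$, $z'$ and $j$. The mean of $\sigma$ therefore telescopes to $\alpha h\,\E Y_{-J_0}$, which proves the bound on the bias.

A call at level $j$ or $j+1$ lasts at most $CT/(M4^j)$ rounds. The expected charge is thus at most $C\frac{\alpha T}M\sum_j\min\{1,2^{-j}\}\big(2^j\epsilon+F(z)+F(z')\big)$. There are at most $L$ levels.
\end{proof}

For $u\in\R^m$, put $\psi_u(\xi)=\xi\cdot u+\beta(\xi\cdot u)^2-2\|\xi\|^2$.

\begin{lemma}\label{lem:geometry}
Let $f:\R^m\to\R$ be convex with a polynomial Lipschitz constant, and let $\xi\sim\mathcal N(0,\mathrm{Id})$. Then $\Cov(f(\xi),(\xi\cdot u)^2)\ge0$ for every $u$. If $\|u\|\le D$, then
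\[
\Cov(f(\xi),\psi_u(\xi))\le f(u)-\E f(\xi)+1 .
\]
\end{lemma}
\begin{proof}
First let $f$ be smooth with bounded Hessian. Put $g=\E\nabla f(\xi)$ and $H=\E\nabla^2f(\xi)\succeq0$. Gaussian integration by parts gives $\Cov(f,\xi)=g$, $\Cov(f,\xi\xi^\top)=H$ and $\E[\xi\cdot\nabla f(\xi)]=\tr H$. The first assertion follows, and it extends to general $f$ by approximation.

For the second, convolve $f$ with a Gaussian of standard deviation $e^{-L/4}$. This changes each side by at most $1/4$. It makes $f$ smooth, with $\|\nabla^2f\|$ at most a polynomial times $e^{L/4}$. Define
\[
Q(y)=(u-y)^\top\nabla^2f(y)(u-y)\ge0,\qquad X_t=(1-t)\xi+tu .
\]
Taylor's formula around $\xi$ yields
\begin{equation}\label{eq:taylor}
f(u)-\E f(\xi)-g\cdot u+\tr H=\int_0^1\frac{\E\, Q(X_t)}{1-t}\,dt .
\end{equation}
Let $\mathcal T=\{y:\|y\|^2\le mL,\ |y\cdot u|\le D\sqrt L\}$, so that $\Pr[\xi\notin\mathcal T]\le4me^{-L/2}$. For $y\in\mathcal T$ and $t\le4\beta$, the logarithm of the ratio of the densities of $X_t$ and $\xi$ at $y$ is at least
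\[
\frac{\|y\|^2}2-\frac{\|y-tu\|^2}{2(1-t)^2}\ \ge\ -C\big(tmL+tD\sqrt L+t^2D^2\big)\ \ge\ -\ln2 .
\]
So~\eqref{eq:taylor} is at least $2\beta\,\E[Q(\xi)\I[\xi\in\mathcal T]]$. On $\mathcal T$ we have
\[
Q(y)\ge\tfrac12u^\top\nabla^2f(y)u-y^\top\nabla^2f(y)y\ge\tfrac12u^\top\nabla^2f(y)u-mL\tr\nabla^2f(y).
\]
The complement of $\mathcal T$ contributes at most $1/2$ to $\beta u^\top Hu$, by the bound on the Hessian. Since $2\beta mL\le1$, it follows that~\eqref{eq:taylor} is at least $\beta u^\top Hu-\tr H-1/2$. This proves the lemma, because $\Cov(f,\psi_u)=g\cdot u+\beta u^\top Hu-2\tr H$.
\end{proof}

\paragraph{The ideal execution.}
Let $(\mu_k,A_k)$ be the state before iteration $k$, and define
\[
f_k(y)=F(\mu_k+A_ky)/\epsilon,\qquad \bar f_k=\E_\xi f_k(\xi),\qquad \Gamma_k=\alpha\sum_{l\le k}\bar f_l .
\]
We follow the points $z^0=z^*$ and $z^i=z^*+\frac{\epsilon}{3m}e_i$ for $i\in[m]$, where $e_i$ is a coordinate vector. Their positions relative to the search distribution are $u_k^i=A_k^{-1}(z^i-\mu_k)$. By Claim~\ref{cl:convex}, $f_k(u_k^i)\le1$ and $\|u_1^i\|\le D/3$. Call state $k$ \emph{regular} if
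\begin{enumerate}
\item[(a)] $\|u_k^i\|\le D$ for $0\le i\le m$,
\item[(b)] every row of $A_k$ has norm at most $8/D$, and
\item[(c)] $\Gamma_{k-1}\le LM$.
\end{enumerate}
Call an iteration \emph{typical} if $\|\xi\|^2,\|\xi'\|^2\le mL$, and $|\xi\cdot u|\le\sqrt L\|u\|$ whenever $u$ is one of the $u_k^i$ or a row of $A_k$. An iteration is atypical with conditional probability at most $Cme^{-L/2}$.

The \emph{ideal execution} ignores the budget and the horizon, and it uses ideal calls. It skips atypical iterations, setting $\sigma=0$. It halts at the first irregular state or after $n_0=\lceil M/\alpha\rceil$ iterations. The number $n_0$ is polynomial.

In a typical iteration from a regular state, $z-z^*=A_k(\xi-u_k^0)$ has all coordinates in $[-9,9]$, and the same holds for $z'$. So Theorem~\ref{thm:track} and Lemma~\ref{lem:estimator} apply. Moreover $\beta|\sigma|\|\xi\|^2\le18hm\le1/2$, so the update is performed. In a regular state we also have $\bar f_k\le27m/\epsilon$, while $\alpha\le2^{1-J_1}\le\epsilon/(30m)$. Hence
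\begin{equation}\label{eq:gamma}
\Gamma_k\le LM+1\quad\text{for every iteration $k$ of the ideal execution.}
\end{equation}

\begin{lemma}\label{lem:regular}
With probability at least $1-Cme^{-L}$, the ideal execution never reaches an irregular state.
\end{lemma}
\begin{proof}
Write $\E_k$ for expectation given the past before iteration $k$. Since $F\ge0$, we have $\E_k|\Delta|\le2\bar f_k$. Lemma~\ref{lem:estimator} and~\eqref{eq:gamma} give $\sum_k\E_k\sigma_k^2\le Ch^2LM=ChD^2$. By~\eqref{eq:chernoff} with $\gamma=1$, except with probability $e^{-L}$,
\begin{equation}\label{eq:squares}
\sum_k\sigma_k^2\le ChD^2+L(18hD)^2\le ChD^2 .
\end{equation}

We use $2m+1$ predictable sequences of test functions $\phi_k$. The first kind is $\phi_k=\psi_{u_k^i}$. The second is $\phi_k(\xi)=(\xi\cdot e)^2$, where $e$ is the unit vector along a given row of $A_k$. In typical iterations $|\phi_k|\le\Psi$, with $\Psi=3D\sqrt L$ for the first kind and $\Psi=L$ for the second. By Freedman's inequality, except with probability $Cme^{-L}$, for all these sequences and all $k$,
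\begin{equation}\label{eq:mart}
\Big|\sum_{l\le k}\big(\sigma_l\phi_l-\E_l[\sigma_l\phi_l]\big)\Big|\le C\Psi\big(\sqrt{LhD^2}+LhD\big)\le C\Psi D/L^{3/2}.
\end{equation}
Since $\xi'$ is an independent copy of $\xi$, we have $\E_k[\Delta\,\phi_k]=\Cov(f_k,\phi_k)$. By Cauchy--Schwarz, atypical draws contribute at most $1/D$ in absolute value to this expectation. Lemma~\ref{lem:estimator} then gives
\begin{equation}\label{eq:drift}
\big|\E_k[\sigma_k\phi_k]-\alpha h\Cov(f_k,\phi_k)\big|\le\alpha h\,\frac{3\E_k|\phi_k|+1}{D}.
\end{equation}
Assume~\eqref{eq:squares} and~\eqref{eq:mart}, and suppose that states $1,\dots,k$ are regular. We show that state $k+1$ is regular.

\emph{Conditions (a) and (c).} Fix $i$ and drop it from the notation. An update maps $u$ to $u+\sigma(1+\beta\,\xi\cdot u)\xi$ and divides $\det A$ by $1+\beta\sigma\|\xi\|^2$. We have $\beta|\xi\cdot u|\le1$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So the potential $\frac12\|u\|^2+\frac2\beta\ln\det A$ increases by at most
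\[
\sigma\psi_u(\xi)+2\sigma^2\|\xi\|^2+2\beta\sigma^2\|\xi\|^4\le\sigma\psi_u(\xi)+3mL\sigma^2 .
\]
Since $\E|\psi_u|\le3D$, Lemma~\ref{lem:geometry} and~\eqref{eq:drift} give $\E_l[\sigma_l\psi_{u_l}]\le\alpha h(C-\bar f_l)$. Summing over $l\le k$,
\[
\tfrac12\|u_{k+1}\|^2+h\Gamma_k\le\frac{D^2}{18}+\frac2\beta\ln\frac{\det A_1}{\det A_{k+1}}+ChM+\frac{CD^2}L+CmLhD^2 .
\]
The columns of $A_k^{-1}$ are $\frac{3m}\epsilon(u_k^i-u_k^0)$, of norm at most $6mD/\epsilon$. Hadamard's inequality gives $\det A_1/\det A_{k+1}\le\frac32(24m/\epsilon)^m\le e^{mL}$. So the determinant term is at most $2mL/\beta=2D^2/L$. The right side is therefore at most $D^2/18+CD^2/L\le D^2/2$. This proves (a), and it proves (c) because $D^2/h=LM$.

\emph{Condition (b).} Consider a row with direction $e$, and put $y=\beta\sigma\|\xi\|^2$. An update multiplies its squared norm by
\[
1+\frac{(\xi\cdot e)^2}{\|\xi\|^2}\Big(\frac1{(1+y)^2}-1\Big)\le\exp\big(-2\beta\sigma(\xi\cdot e)^2+8\beta^2mL^2\sigma^2\big).
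\]
Here we used $(1+y)^{-2}\le1-2y+8y^2$ for $|y|\le1/2$. Lemma~\ref{lem:geometry} and~\eqref{eq:drift} give $\E_l[\sigma_l(\xi\cdot e)^2]\ge-4\alpha h/D$. By~\eqref{eq:squares} and~\eqref{eq:mart}, the exponents sum to at most
\[
C\beta hM/D+C\beta D/\sqrt L+C\beta^2mL^2hD^2\le C/L .
\]
The row starts with norm $4/D$, so its norm stays below $8/D$.
\end{proof}

\begin{theorem}\label{thm:aim}
For every $V\in[1,mT]$, Algorithm~\ref{alg:main} respects the budget and satisfies
\[
\E\big[(\min\{V,\OPT\}-\REW)_+\big]\le\chi V\sqrt{1/V+1/B},\qquad\text{where }\chi=Cm^{5/2}L^7 .
\]
\end{theorem}
\begin{proof}
Bills are at most $1$, so the stopping rule enforces the budget. Run the real and ideal executions with the same randomness. Consider the event that, in the ideal execution, all states are regular, all iterations are typical, all calls satisfy Theorem~\ref{thm:track} before projection, and at least $M/2$ iterations draw level $0$. The number of zeros among $n_0$ independent levels is binomial with mean at least $M$. Since $n_0$ is polynomial, the event fails with probability at most $1/(mT)$.

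An iteration at level $0$ takes at least $2T/M$ rounds. On this event the ideal execution thus lasts at least $T$ rounds, and the real execution is a prefix of it. The loss of the real execution is then at most the total charge $Z$ of the ideal one. By Lemma~\ref{lem:estimator} and~\eqref{eq:gamma},
\[
\E Z\le CL\frac{\epsilon T}{M}\,(\alpha n_0+LM+1)\le CL^2\epsilon T .
\]

Let the real execution last $\tau$ rounds and spend $P$. Either $\tau=T$ or $P>B-1$. In both cases $(P/\rho-\tau)_+\ge g^*(T-\tau)-1/\rho$. So~\eqref{eq:loss} gives $Z\ge Tg^*-\REW/\nu-1/\rho$, that is,
\[
\min\{V,\OPT\}-\REW\le\nu Z+V/B .
\]
Off the event, the left side is at most $V$. Both $1/B$ and $1/(mT)$ are at most $\epsilon$, so the expected positive part is at most $CL^2\epsilon V$.
\end{proof}

\subsection{Unknown optimum and correlated rounds}
\label{sec:unknown}

\begin{theorem}\label{thm:main}
There is a policy that knows only $m$, $B$ and $T$, uses $O(m^2)$ operations per round, and in every truthful market has regret
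\[
O\left(m^{5/2}\Big(\sqrt{\OPT}+\frac{\OPT}{\sqrt B}\Big)\log^9(2mT)\right).
\]
\end{theorem}
\begin{proof}
A \emph{share} $\varphi$ of the campaign consists of $\varphi T$ rounds and budget $\varphi B$. Its benchmark is $\varphi\OPT$, and Theorem~\ref{thm:aim} holds for it with the same $\chi$.

Try the guesses $V=mT,\ mT/2,\ mT/4,\dots$ in turn. Let $\varphi_V$ be $64\chi^2(1/V+1/B)$, rounded up to a multiple of $1/T$. A \emph{pilot} runs Algorithm~\ref{alg:main} on a fresh share $\varphi_V$ with aim $\varphi_VV$. Run $\lceil L\rceil$ pilots, and accept $V$ if one of them earns at least $\varphi_VV/4$. After accepting, run Algorithm~\ref{alg:main} on the remaining share $\varphi$ with aim $\varphi V$. Stop bidding if the pilots would use a total share above $1/2$.

Put $\lambda=\chi\sqrt{1/\OPT+1/B}$. We show that the regret is $O(L^2\lambda\OPT)$. We may assume $L^2\lambda\le1$, since the regret is at most $\OPT$. There are then at most $L$ guesses with $V\ge\OPT$. Their pilots use a total share of at most $CL^2\lambda^2\le\min\{1/2,C\lambda\}$, which costs at most $C\lambda\OPT$.

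The smallest of these guesses has $\OPT>V/2$. By Theorem~\ref{thm:aim}, each of its pilots has expected shortfall at most $\varphi_VV/8$. By Markov's inequality, each reaches the threshold with probability at least $1/2$. So some guess $V\ge\OPT$ is accepted, except with probability $2^{-L}\le\lambda$.

By Claim~\ref{cl:lp} and Markov's inequality, a given $V$ is accepted with probability at most $4\lceil L\rceil\OPT/V$. If $V\ge\OPT$ is accepted, the final run has expected shortfall at most $\lambda V$. Summing over these guesses gives $O(L^2\lambda\OPT)$.
\end{proof}

Now let a hidden stationary Markov chain, unaffected by the bids, choose the market in each round. Each state has its own truthful market, and $v$ is common to all states. Suppose that from every state the chain is within total variation $1/4$ of stationarity after $t_{\rm mix}$ steps. The stationary mixture of the markets is truthful. Let $\OPT$ be its benchmark.

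\begin{corollary}\label{cor:markov}
No policy earns more than $\OPT$ in expectation, even if it sees the state. A policy that knows $t_{\rm mix}$ but does not see the state can achieve regret
\[
\tilde O\big(m^{5/2}\sqrt{t_{\rm mix}}\,(\sqrt{\OPT}+\OPT/\sqrt B)\big).
\]
\end{corollary}
\begin{proof}
For $\lambda>0$, the bid $v/\lambda$ maximizes $v\cdot x-\lambda p$ in every state. Any policy therefore earns at most $\lambda B+T\max_{\K}(v\cdot x-\lambda p)$, where $\K$ belongs to the mixture. By duality, the infimum over $\lambda$ is $\OPT$.

Let $k=t_{\rm mix}\lceil3\log_2(2mT)\rceil$. We may assume $B\ge2k$ and $\OPT\ge1$. Run $k$ copies of the policy of Theorem~\ref{thm:main} in round-robin order, each with $\lfloor T/k\rfloor$ rounds and a proportional budget. The states met by one copy are within total variation $T(2mT)^{-3}$ of independent stationary draws. Apply the theorem to each copy and add the bounds. Dependence costs at most $1$ in total, and the unused rounds cost at most $k\OPT/T\le\sqrt k\,\OPT/\sqrt B$.
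\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We use the chain rule for KL divergence, Pinsker's inequality, and the bound $(q-q')^2/(q'(1-q'))$ on the divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(q')$. The first result is an Assouad argument. It shows that with a single bill, the $\Omega(\sqrt{m\OPT})$ bound of~\cite{ACLSS} can be raised by a factor $\sqrt m$.

\begin{theorem}\label{thm:lb1}
Let $m$ be even and $T\ge m^2$. There is a budget $B=\Theta(T)$ such that every policy has regret at least $m\sqrt T/128$ in some market of separate posted prices with $\OPT=\Theta(T)$.
\end{theorem}
\begin{proof}
Let $\epsilon=m/(8\sqrt T)$ and $B=(1-\epsilon)T/4$. Draw independent uniform signs $\theta_{2j}=-\theta_{2j-1}$ for $j\le m/2$, and set
\[
x_i(b)=\frac{1+\epsilon\theta_i}{2m}\,\I[b_i\ge1],\qquad p(b)=\sum_ix_i(b),\qquad v_i=\frac1{2(1+\epsilon\theta_i)} .
\]
The values and the bill are independent Bernoulli variables. Each platform entered yields mean value $1/(4m)$, so only the bill depends on $\theta$. Entering the platforms with $\theta_i=-1$ shows $\OPT\ge T/8$, and clearly $\OPT\le T/4$.

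Let $N_i$ count the rounds in which platform $i$ is entered. The expected spend is at most $B$, so
\[
2\,\E[\REW]\le B+\frac{\epsilon}{2m}\sum_j\E\big[\theta_{2j}(N_{2j-1}-N_{2j})\big].
\]
Suppose $k\ge1$ platforms are entered in a round. The mean bill lies in $[k/(4m),3/4]$. Flipping pair $j$ changes it by at most $\epsilon/m$, and does so for at most $k$ pairs. The one-round divergences thus sum over $j$ to at most $16\epsilon^2/m$. Averaged over $j$ and $\theta$, the total variation distance between the histories before and after a flip is at most $4\epsilon\sqrt T/m=1/2$. Each term of the sum above is at most $T$ times the corresponding average distance. Hence $2\,\E[\REW]\le B+\epsilon T/8$, and the average regret is at least $\epsilon T/16$.
\end{proof}

We say that a policy works \emph{without attribution} if it observes only $\sum_ir_t(i)$ and $c_t$. The next proof hides a small region of good bids, as in lower bounds for continuum-armed bandits~\cite{Kleinberg}. The example from the introduction does this within a truthful market.

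\begin{theorem}\label{thm:lb2}
There is an absolute constant $\kappa>0$ with the following property. For $m\ge2$ and $B=T$, every policy without attribution has
\begin{enumerate}
\item regret at least $\kappa T^{m/(m+1)}$ in some truthful market, and
\item regret at least $\kappa T^{2m/(3m+1)}$ in some truthful market with a reserve price of $1/3$ per unit, meaning $p(b)\ge\|x(b)\|_1/3$ for all $b$.
\end{enumerate}
In these markets the total value in a round is at most $1$.
\end{theorem}
\begin{proof}
Fix $0<\epsilon\le\lambda\le1$ with $\epsilon\le1/2$. Draw $\theta$ uniformly from $[1,1+\lambda]^m$ and let $v_i=1/\theta_i$. There are $m$ plans $\theta_ie_i/4$, each worth $1/4$. There is also a package $(1+\epsilon)\theta/(4m)$, worth $(1+\epsilon)/4$. A bid $b$ \emph{selects} the plan $x$ of highest score $b\cdot x$, with ties broken against the package.

For the first part, the selected plan is delivered free whenever $b\ne0$. For the second, a hidden price is drawn from $[1/4,1/2]$ with distribution function $\sin^2(2\pi(y-1/4))$. The selected plan is sold at this price if its score is at least the price. Both markets are truthful. In the second, plans have volume at most $3/4$, so the reserve condition holds.

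The value vector equals $e_i$ with probability $v_ix_i(b)$ and is zero otherwise. The bill is an independent Bernoulli variable of mean $p(b)$. The constant bid $2v$ earns $\OPT=(1+\epsilon)T/4$. Let $N_\theta$ count the rounds whose bid selects the package. The regret is at least $\frac\epsilon4(T-\E_\theta N_\theta)$.

\emph{A fixed bid rarely selects the package.} Suppose $b\ne0$ selects it, and let $k$ maximize $\theta_kb_k$. The numbers $d_i=1-\theta_ib_i/(\theta_kb_k)$ are then nonnegative, with sum at most $m\epsilon$. Now fix $k$ and $\theta_k$. The $d_i$ with $i\ne k$ are independent. If $b_i/(\theta_kb_k)\ge1/4$, then $d_i$ has density at most $4/\lambda$. Otherwise $d_i\ge1/2$. In both cases $\E[e^{-d_i/\epsilon}\,\I[d_i\ge0]]\le4\epsilon/\lambda$. By Markov's inequality and a union bound over $k$, the probability of selecting the package is at most
\[
me^m(4\epsilon/\lambda)^{m-1}\le q:=(60\epsilon/\lambda)^{m-1}.
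\]

\emph{Other bids reveal little.} The reference market has $\theta=(1,\dots,1)$ and no package. Let $\E_0$ and $R_0$ denote expectation and regret there. For a given bid, let $\phi_0\le\phi_\theta$ be the probabilities of a sale in the two markets. In the first part they are equal. In the second, the top scores differ by a factor of at most $1+3\lambda$. For $0\le y\le y'\le\pi/2$ we have $\sin^2y'-\sin^2y\le2(y'-y)\sin y'\cos y$. Consequently
\[
(\phi_\theta-\phi_0)^2\le C\lambda^2\phi_\theta(1-\phi_0).
\]
Under $\theta$, the mean total value lies in $[\phi_\theta/4,1/2]$, as does the mean bill in the second part. Each differs from its reference mean by at most $\phi_\theta-\phi_0+\epsilon\phi_\theta\,\I[\text{package selected}]$. So the one-round divergence of the reference feedback from the feedback under $\theta$ is at most
\[
C\epsilon^2\,\I[\text{package selected}]+C\lambda^2(1-\phi_0).
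\]
The last term is absent in the first part. We have $\E_0\sum_t(1-\phi_0(b_t))=4R_0$, and the average of $\E_0N_\theta$ over $\theta$ is at most $qT$. By Pinsker's and Jensen's inequalities, the average of $\E_\theta N_\theta/T$ is at most
\begin{equation}\label{eq:hit}
q+C\sqrt{\epsilon^2qT+\lambda^2R_0},
\end{equation}
again without the term $\lambda^2R_0$ in the first part.

\emph{Parameters.} Let $a\le1/240$ be a small constant. For the first part, take $\lambda=1$ and $\epsilon=aT^{-1/(m+1)}$. Then $q\le1/4$ and $\epsilon^2qT\le a^2$. For the second, we are done if $R_0>T^{2m/(3m+1)}$. Otherwise take
\[
\lambda=aT^{-m/(3m+1)},\qquad \epsilon=a^2T^{-(m+1)/(3m+1)}.
\]
Then $q\le1/4$, $\epsilon^2qT\le a^4$ and $\lambda^2R_0\le a^2$. In both parts~\eqref{eq:hit} is at most $1/2$ for small $a$, so the average regret is at least $\epsilon T/8$.
\end{proof}

For $T\le2^m$ the first bound is at least $\kappa T/2$. With attribution, Theorem~\ref{thm:main} gives regret $\tilde O(m^{5/2}\sqrt T)$ in the same markets. The first exponent cannot be improved.

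\begin{claim}
For fixed $m$ and $B=T$, some policy without attribution has regret $O(T^{m/(m+1)})$.
\end{claim}
\begin{proof}
Let $k=\lceil T^{1/(m+1)}\rceil$. Use as arms the $O(k^{m-1})$ bids $T\hat v$, where $\hat v\in\{0,1/k,\dots,1\}^m$ and $\|\hat v\|_\infty=1$. We may assume $v\ne0$. If $\hat v$ rounds $v/\|v\|_\infty$ upward, then~\eqref{eq:truth} gives $\hat v\cdot x(T\hat v)\ge\hat v\cdot x-1/T$ for all $(x,p)\in\K$. This arm therefore earns at least $\OPT/T-m/k-1/T$ per round. The algorithm of~\cite{AB} has regret $O(\sqrt{nT})$ with $n$ arms and bounded rewards. The total regret is $O(T/k+\sqrt{k^{m-1}T})$.
\end{proof}

\section{Conclusion}

In a truthful market, interactions between platforms and hidden deliveries do not prevent square-root regret, provided that value is reported by platform. Without that report, learning can take exponentially long. Several questions remain. The right power of $m$ lies between $1$ and $5/2$. Our constants and logarithmic factors are large, and we have not tested the algorithm on data. The tracking rule may use very large bids, and our analysis does not cover joint mechanisms that cap them. Finally, we do not know whether $2m/(3m+1)$ is the exact exponent without attribution when there are reserve prices.

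\end{document}
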